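\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bk}{\bm{k}}
\newcommand{\hd}[1]{\smallskip\noindent\underline{\it #1:}\ }
\newcommand{\MLeq}[1]{\stackrel{\rm (#1)}{\leq}}
\newcommand{\MGeq}[1]{\stackrel{\rm (#1)}{\geq}}

\begin{document}

\title{Universal Encryption of Memoryless Sources over Large Alphabets:
Vocabulary Leakage,\\ a Failure of the Strong Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

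\begin{abstract}
Oohama and Santoso showed that, on a fixed finite alphabet, one
variable-length cipher has vanishing mutual information leakage for all
memoryless sources and keys with $H(X)<R<H(K)$. We determine how far this
universality extends to large source alphabets. The key is memoryless on a
fixed finite alphabet, decryption is error free, and the ciphertext length is
unrestricted. On a countably infinite alphabet with $H(X)<H(K)$, we prove that
the least leakage, in the worst case over relabelings of the source, is within
$o(1)$ of the entropy of the vocabulary, that is, of the set of symbols
occurring in the plaintext. A cipher depending only on $R$ attains this value.
For finite alphabets growing superpolynomially in the block length $n$, and
sources with a finite R\'enyi entropy of some order below one, we reduce the
problem to that of choosing which symbols of the vocabulary to disclose. For
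Zipf sources whose vocabulary takes $\beta n$ bits to list, this gives the
leakage to first order and the sharp key entropy threshold $H(X)+\beta$. For
the geometric source with ratio $1/2$ on $2^{\beta n}$ symbols, leakage
$\delta$ requires key entropy $H(X)+(1+o(1))\beta\sqrt{2\log(1/\delta)}$ as
$\delta\to0$, and this suffices. Thus the strong converse fails in that regime.
\end{abstract}

\section{Introduction}

In the cipher system of Shannon \cite{Sh}, the key must carry as much entropy
as the plaintext. Oohama and Santoso \cite{OS} studied this system with
variable-length ciphertexts, a nonuniform memoryless key, and the mutual
information as the measure of leakage. They proved that $H(X)<H(K)$ is
sufficient, and $H(X)\le H(K)$ necessary, for keeping the leakage below a
constant $\delta$. The condition does not involve $\delta$, which is their
strong converse. Their cipher is moreover universal, so that ignorance of the
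source distribution costs no key entropy. The fixed-length case is treated in
\cite{OS2}.

The bounds of \cite{OS} contain the factor $(n+1)^{|\mathcal X|}$, and the
extension to more general sources is left open there. In this paper we study
alphabets that are much larger than the block length, as when the symbols are
words or records. We separate a source distribution into its \emph{shape},
which is the sorted list of its probabilities, and its \emph{labeling}. A
universal cipher must work for every labeling. We obtain the following results
for $H(X)<H(K)$, with no restriction on the ciphertext length.
\begin{itemize}
\item[1.] On a countably infinite alphabet, every sequence of ciphers discloses
the vocabulary of the plaintext under some labeling, and nothing more need be
disclosed. The least worst-case leakage is $\sum_x h((1-p_X(x))^n)+o(1)$, where
$h$ is the binary entropy (Theorems \ref{th:dir} and \ref{th:conv}).
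\item[2.] On an alphabet of superpolynomial size $q$, under a tail condition
on the shape, the spare key can hide about $n[H(K)-H(X)]/\log q$ symbols of the
vocabulary. No cipher does asymptotically better than hiding that many and
sending the others in the clear (Theorem \ref{th:red}).
\item[3.] We evaluate the resulting leakage for Zipf shapes and for a geometric
shape. In the first case the key entropy threshold moves. In the second it
depends on $\delta$ and is unbounded as $\delta\to0$ (Theorems \ref{th:zipf}
and \ref{th:geo}).
\end{itemize}

The closest impossibility results are those of Chor and Kushilevitz \cite{CK}
and of Phan and Vaudenay \cite{PV}. They exclude perfect and statistical
secrecy for all messages of a countable set. They do not determine the leakage
for a memoryless source, or the effect of a finite alphabet size. Ryabko
\cite{Ry} and Merhav \cite{Me} studied universal encryption on finite alphabets
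under entropic security and maximal leakage, respectively. In data compression,
the failure of universality on infinite alphabets is due to Kieffer \cite{Ki},
and we borrow the separation of a sequence into a dictionary and a pattern from
Orlitsky, Santhanam, and Zhang \cite{OSZ}. Feder \emph{et al.} \cite{Fe}
recently used the vocabulary, and the subadditive bound on its entropy, in a
lower bound for universal coding of Zipf sources.

The converse part of Theorem \ref{th:red} adapts the decomposition of a
conditioned random function into fixed and almost uniform coordinates
\cite{Un,Go,Co}. We draw the fixed coordinates from a Gibbs distribution, which
keeps the additive error at $o(1)$. Choosing which symbols to disclose has a
counterpart in differential privacy, known as partition selection \cite{De}.

\section{Source Encryption over Large Alphabets}

\subsection{Preliminaries}

Logarithms have base 2, and $[q]:=\{1,\dots,q\}$. For a sequence $\bu$, the set
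of symbols occurring in it is its \emph{vocabulary} $S(\bu)$. Maps act on
sequences symbol by symbol.

\hd{Shape}
A shape is a distribution $p$ on $\N$ with $p(1)\ge p(2)\ge\cdots>0$ and
$H(p)<\infty$. Let $\bU=U_1\cdots U_n$ be i.i.d.\ according to $p$. We write
$S=S(\bU)$, let $N_a$ be the number of occurrences of $a$ in $\bU$, and set
$\lambda_a:=np(a)$. Some results assume that
\begin{equation}
\sum_{a}p(a)^{\rho}<\infty\quad\text{for some }\rho\in(0,1).\label{eq:A}
\end{equation}
Under \eqref{eq:A}, $-\log p(U_1)$ has an exponential moment, and hence a
finite variance.

\hd{Source and Key}
The source alphabet $\mathcal X$ is either $\N$ or $[q]$. For $\mathcal X=\N$,
a labeling is an injection $\sigma:\N\to\N$. For $\mathcal X=[q]$, it is a
permutation $\sigma$ of $[q]$, extended by $\sigma(a)=\sigma(q)$ for $a>q$. The
plaintext is the memoryless sequence $\bX=\sigma(\bU)$. We have $H(X)=H(p)$ in
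the first case, and $H(X)\uparrow H(p)$ as $q\to\infty$ in the second. The key
$\bK=K_1\cdots K_n$ is independent of $\bU$ and i.i.d.\ according to $p_K$ on a
fixed finite set $\mathcal K$.

\subsection{Basic System Description}

As in \cite{OS}, a cipher is a pair of maps
$\Phi^{(n)}:\mathcal K^n\times\mathcal X^n\to\{0,1\}^*$ and
$\Psi^{(n)}:\mathcal K^n\times\{0,1\}^*\to\mathcal X^n$. Writing the key as a
subscript, we require $\Psi_{\bk}(\Phi_{\bk}(\bx))=\bx$ for all $\bk$ and
$\bx$. The adversary observes $C=\Phi_{\bK}(\bX)$.

Unlike \cite{OS}, we do not constrain the length of $C$, so that $C$ may range
over any countable set. Our lower bounds therefore hold at every transmission
rate, while our upper bounds make no claim about that rate.

\subsection{Entropy of the Vocabulary}

We define
\[
\Lambda_n(p):=\sum_{a\in\N}h\bigl((1-p(a))^n\bigr),
\]
which is finite because $H(p)$ is finite.

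\begin{proposition}\label{pr:voc}
For every shape, $\Lambda_n(p)-o(1)\le H(S)\le\Lambda_n(p)$ and
$\limsup_{n}\Lambda_n(p)\ge1$.
\end{proposition}

The proof is in Appendix \ref{ap:voc}.

\subsection{Problem Set Up}

\hd{Security Criterion}
The leakage is $I(C;\bX)$, which equals $I(C;\bU)$. It is computed under the
true source distribution. In other words, the adversary knows $p$ and $\sigma$.

\begin{definition}
For given $\mathcal X$, $p$, and $p_K$, the least universal leakage is
\[
\Delta_n^*:=\inf_{(\Phi^{(n)},\Psi^{(n)})}\ \sup_{\sigma}\ I(C;\bX).
\]
\end{definition}

The cipher may depend on $p$ and $p_K$ here. Only the labeling is unknown.

\begin{definition}
For a shape $p$, alphabets $[q_n]$, and $\delta>0$, let $H_{\inf}(\delta)$ be
the infimum of $H(K)$ over all key distributions, on any finite set, for which
$\limsup_n\Delta_n^*\le\delta$.
\end{definition}

Appending an independent component to $K$ raises $H(K)$ by any desired amount
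and cannot increase $\Delta_n^*$. Hence a lower bound on $\Delta_n^*$ for all
keys of a given entropy also holds for all keys of smaller entropy.

\section{Main Results}

We begin with the infinite alphabet.

\begin{theorem}[Direct Coding Theorem]\label{th:dir}
Let $\mathcal X=\N$. For every $R>0$ there is a sequence of ciphers such that,
for all $p$ and $p_K$ with $H(p)<R<H(K)$,
\[
\sup_\sigma I(C;\bX)\le\Lambda_n(p)+o(1).
\]
\end{theorem}

\begin{theorem}[Converse Coding Theorem]\label{th:conv}
Let $\mathcal X=\N$. For every sequence of ciphers and every shape $p$ there is
one labeling $\sigma$, not depending on $n$, such that for every $p_K$,
\[
H(S|C)\to0\qquad\text{and}\qquad I(C;\bX)\ge\Lambda_n(p)-o(1).
\]
\end{theorem}

These theorems are proved in Sections \ref{s:dir} and \ref{s:conv}. Together
with Proposition \ref{pr:voc} they give the following.

\begin{corollary}
If $\mathcal X=\N$ and $H(p)<H(K)$, then $\Delta_n^*=\Lambda_n(p)+o(1)$. In
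particular $\limsup_n\Delta_n^*\ge1$, however fast $p$ decays and however large
$H(K)$ is.
\end{corollary}

On a finite alphabet, part of the vocabulary can be hidden by the key. A cipher
that does not know the labeling must choose this part from the repetitions in
the plaintext alone. This leads to the next definition.

\begin{definition}
A \emph{selection rule with budget $m\ge0$} is a channel $T$ that maps
$\bu\in\N^n$ to a set $Z\subseteq S(\bu)$ with $|S(\bu)\setminus Z|\le m$, and
that satisfies $T(\omega(z)|\omega(\bu))=T(z|\bu)$ for every permutation
$\omega$ of $\N$. Let $J_n(m)$ be the infimum of $I(\bU;Z)$ over these rules.
\end{definition}

The function $J_n$ is nonincreasing, depends only on $p$, and satisfies
$J_n(0)=H(S)$.

\begin{theorem}[Finite Alphabets]\label{th:red}
Assume \eqref{eq:A} and $H(p)<H(K)$. Let $\mathcal X=[q_n]$ with
$\log q_n/\log n\to\infty$, and set $\mu_n:=n[H(K)-H(p)]/\log q_n$. Then, for
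every $\varepsilon\in(0,1)$,
\[
(1-o(1))\,J_n\bigl((1+\varepsilon)\mu_n\bigr)-o(1)\ \le\ \Delta_n^*\ \le\
J_n\bigl((1-\varepsilon)\mu_n\bigr)+o(1).
\]
\end{theorem}

The proof is in Section \ref{s:red}. We now apply this theorem to Zipf shapes,
by which we mean $p(a)\sim c_0a^{-1/\alpha}$ with $c_0>0$ and $0<\alpha<1$. Set
\[
v_n:=\Gamma(1-\alpha)(c_0n)^\alpha,\qquad
\nu(d\lambda):=\frac{\alpha\lambda^{-\alpha-1}}{\Gamma(1-\alpha)}\,d\lambda
\quad(\lambda>0).
\]
It is classical that $\E|S|\sim v_n$ \cite{Ka}. Let $\pi=(\pi_j)_{j\ge0}$ be a
sequence in $[0,1]$ with $\pi_0=0$. We interpret $\pi_j$ as the probability of
disclosing a symbol that occurs $j$ times. Let $\E_\lambda$ denote expectation
over a Poisson variable $N$ of mean $\lambda$, and define
\begin{align*}
I_\pi(\lambda)&:=h(\E_\lambda[\pi_N])-\E_\lambda[h(\pi_N)],\qquad
b(\pi):=\int\E_\lambda\bigl[(1-\pi_N)1\{N\ge1\}\bigr]\,d\nu,\\
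L_\alpha(\tau)&:=\min_{\pi:\,b(\pi)\le\tau}\int I_\pi\,d\nu .
\end{align*}

\begin{property}\label{pp:L}
The minimum is attained. The function $L_\alpha$ is finite, convex, and
continuous on $(0,\infty)$. It is positive if and only if $\tau<1$.
\end{property}

The proof is in Appendix \ref{ap:L}.

\begin{theorem}[Zipf Shapes]\label{th:zipf}
Let $p$ be a Zipf shape and let $v_n(\log q_n)/n\to\beta\in(0,\infty)$. If
$\tau:=[H(K)-H(p)]/\beta>0$, then
\[
\lim_{n\to\infty}\Delta_n^*/v_n=L_\alpha(\tau).
\]
If $\tau>1$, then $\Delta_n^*\to0$. Consequently
$H_{\inf}(\delta)=H(p)+\beta$ for every $\delta>0$.
\end{theorem}

Thus, for $H(p)<H(K)<H(p)+\beta$, the least universal leakage is of order
$n^\alpha$. The threshold has moved, but it is still independent of $\delta$.
The next example shows that this independence can also be lost.

\begin{theorem}[Failure of the Strong Converse]\label{th:geo}
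Let $p(a)=2^{-a}$, so that $H(p)=2$, and let
$(\log q_n)/n\to\beta\in(0,\infty)$. If $m<[H(K)-2]/\beta<m+1$ for an integer
$m\ge0$, then
\begin{equation}
2^{-(m+1)(m+4)/2}\le\liminf_n\Delta_n^*\le\limsup_n\Delta_n^*
\le2^{-(1-\epsilon_m)m^2/2},\label{eq:geo}
\end{equation}
where the last bound holds for all large $m$ with an absolute sequence
$\epsilon_m\to0$. Consequently
\[
H_{\inf}(\delta)=2+(1+o(1))\,\beta\sqrt{2\log(1/\delta)}\qquad(\delta\to0).
\]
\end{theorem}

Theorems \ref{th:zipf} and \ref{th:geo} are proved in Sections \ref{s:zipf} and
\ref{s:geo}. They do not conflict with \cite{OS}, where the alphabet is fixed.

\section{Proofs of Theorems \ref{th:dir}--\ref{th:geo}}

We use three elementary lemmas, whose proofs are in Appendix \ref{ap:lem}. The
first rests on the extraction method of Elias \cite{El}.

\begin{lemma}\label{lm:key}
A cipher using at most $nR'$ uniform key bits can be converted, without
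knowledge of $p_K$, into a cipher using $\bK$. If $R'<H(K)$, the leakage
increases by an exponentially small amount, uniformly in $\sigma$.
\end{lemma}

\begin{lemma}\label{lm:pert}
Let $Z$ and $Z'$ be discrete random variables that agree outside an event
$\mathcal E$ of probability $\eta$. Then, for any law of $\bU$ with finite
entropy,
\[
I(\bU;Z')\le I(\bU;Z)+h(\eta)+\eta\min\{H(Z'|\mathcal E),H(\bU|\mathcal E)\}.
\]
If $\bU\sim p^n$ and \eqref{eq:A} holds, then
$\eta H(\bU|\mathcal E)=O(n\sqrt\eta)$. In that case the last two terms are
$o(1)$ whenever $\eta=O(n^{-4})$.
\end{lemma}

\begin{lemma}\label{lm:poi}
Fix $\varepsilon\in(0,1/2]$. For all large $n$ and all $A\subseteq\N$ with
$p(A)\le\varepsilon$, the law of $(N_a)_{a\in A}$ is at most
$(1-\varepsilon)^{-1}$ times the law of independent Poisson variables with
means $\lambda_a$.
\end{lemma}

\begin{remark}
The leakage in Theorems \ref{th:zipf} and \ref{th:geo} is due entirely to
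universality. Suppose that $\sigma$ is known, that \eqref{eq:A} holds, and that
$H(p)<R<H(K)$. Apply a one-time pad to the index of $\bX$ in
$\{\sigma(\bu):p^n(\bu)\ge2^{-nR}\}$, and send all other plaintexts in the
clear. By the Chernoff bound and Lemmas \ref{lm:key} and \ref{lm:pert}, the
leakage is exponentially small on every alphabet.
\end{remark}

\subsection{Proof of Theorem \ref{th:dir}}\label{s:dir}

\hd{Construction of the Source Code}
Let $y(\bx)$ be obtained from $\bx$ by replacing each symbol by its rank in
$S(\bx)$. The pair $(S(\bx),y(\bx))$ determines $\bx$. Let $\hat H$ denote
empirical entropy. Let $\mathcal C^n(R)$ be the set of sequences $y$ of length
$n$ such that, for some $j$, we have $S(y)=[j]$ and $\hat H(y)+h(j/n)\le R$.
For each $j$ there are $\binom{n-1}{j-1}\le2^{nh(j/n)}$ types with support
$[j]$. Each admissible type class has at most $2^{n[R-h(j/n)]}$ elements. Hence
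\begin{equation}
|\mathcal C^n(R)|\le n2^{nR}.\label{eq:card}
\end{equation}

Let $H(p)<R$, and choose $\gamma\in(0,1/2)$ with $H(p)+\gamma+h(\gamma)\le R$.
Take a finite set of probability at least $1-\gamma/2$ and count the samples
outside it. This shows that $\Pr\{|S|>\gamma n\}$ is exponentially small. Next,
as in \cite{AK}, we have $\E\hat H(\bU)\le H(p)$ by concavity, and changing one
sample changes $n\hat H(\bU)$ by at most $\log(en)$. McDiarmid's inequality
\cite{Mc} gives
$\Pr\{\hat H(\bU)>H(p)+\gamma\}\le\exp(-2n\gamma^2/\log^2(en))$. Therefore
\begin{equation}
\eta_n:=\Pr\{y(\bU)\notin\mathcal C^n(R)\}=O(n^{-4}).\label{eq:over}
\end{equation}
Whether $y(\bu)$ belongs to $\mathcal C^n(R)$ is unchanged by an injective
relabeling of $\bu$.

\hd{Source Encryption Scheme}
Send $S(\bX)$ in the clear, together with a flag telling whether
$y(\bX)\in\mathcal C^n(R)$. If it is, send the index of $y(\bX)$ under a
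one-time pad of $\lceil nR+\log n\rceil$ uniform bits, which is possible by
\eqref{eq:card}. Otherwise send $y(\bX)$ in the clear.

\hd{Evaluation of the Mutual Information}
Given the flag, the padded block is independent of $\bX$. The leakage is
therefore at most the entropy of the clear part, which is at most
$H(S)+h(\eta_n)+\eta_nn\log n$. The theorem follows from \eqref{eq:over},
Proposition \ref{pr:voc}, and Lemma \ref{lm:key}. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{th:conv}}\label{s:conv}

For a ciphertext $c$ and a plaintext $\bx$, set
\[
\mathcal V(c):=\bigcup_{\bk}S(\Psi_{\bk}(c)),\qquad
\mathcal V^*(\bx):=\bigcup_{\bk}\mathcal V(\Phi_{\bk}(\bx)).
\]
Then $S(\bX)\subseteq\mathcal V(C)\subseteq\mathcal V^*(\bX)$ and
$|\mathcal V^*(\bX)|\le n|\mathcal K|^{2n}$. Let the adversary declare $a\in S$
when $\sigma(a)\in\mathcal V(C)$. For every $p_K$, this decision is wrong with
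probability at most
\[
\xi_{a,n}(\sigma):=\Pr\{a\notin S,\ \sigma(a)\in\mathcal V^*(\bX)\}.
\]
Subadditivity, Fano's inequality, and $h(x)\le2\sqrt x$ give
\begin{equation}
H(S|C)\le2\sum_a\sqrt{\xi_{a,n}(\sigma)}.\label{eq:fano}
\end{equation}

Draw the labels $\sigma(a)$ independently and uniformly from disjoint finite
sets $\mathcal B_a\subset\N$. Given $\bU$ with $a\notin S$, the label
$\sigma(a)$ is independent of $\bX$. By Jensen's inequality,
\[
\E_\sigma\sum_{n\ge1}\sqrt{\xi_{a,n}(\sigma)}\le
\sum_{n\ge1}(1-p(a))^{n/2}
\min\Bigl\{1,\frac{n|\mathcal K|^{2n}}{|\mathcal B_a|}\Bigr\}^{1/2}.
\]
For fixed $a$, the right side tends to zero as $|\mathcal B_a|\to\infty$, by
dominated convergence. Choose $|\mathcal B_a|$ so that it is at most $2^{-a}$.
Then some labeling satisfies $\sum_n\sum_a\sqrt{\xi_{a,n}(\sigma)}\le1$. For
this labeling, \eqref{eq:fano} gives $H(S|C)\to0$. Since
$I(C;\bX)\ge H(S)-H(S|C)$, Proposition \ref{pr:voc} completes the proof.
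\hfill\IEEEQED

\subsection{Proof of Theorem \ref{th:red}}\label{s:red}

\hd{Choices of Parameters}
Write $q=q_n$. By \eqref{eq:A}, only $O(n^\rho)$ symbols have $p(a)>1/n$, and
the others have total probability $O(n^{\rho-1})$. Also $p(a)=O(a^{-1/\rho})$.
Set $s:=\lceil n^{(1+\rho)/2}\rceil$ and $M:=n^\ell$, where $\ell$ is a
sufficiently large fixed integer. By the Chernoff and union bounds, the set
\[
\mathcal U:=\{\bu\in[M]^n:|S(\bu)|\le s\}
\]
satisfies $\Pr\{\bU\notin\mathcal U\}=O(n^{-4})$. We have $s\log M=o(n)$, and
$q\ge2M$ for large $n$. Fix $\gamma>0$ with
$7\gamma\le\varepsilon[H(K)-H(p)]$.

\hd{Upper Bound}
Let $m=\lfloor(1-\varepsilon)\mu_n\rfloor$ and $R=H(p)+\gamma$. Take a
selection rule $T$ with budget $m$ whose output $Z$ satisfies
$I(\bU;Z)\le J_n(m)+1/n$.

If $|S(\bx)|>s$ or $y(\bx)\notin\mathcal C^n(R)$, the encoder sends a flag and
$\bx$ in the clear. Otherwise it uses $s+\lceil\gamma n\rceil$ uniform key bits
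to draw a set $\tilde Z$ approximately from $T(\cdot|\bx)$. It does so by
rounding the at most $2^s$ probabilities down to multiples of
$2^{-s-\lceil\gamma n\rceil}$ and giving the remainder to $S(\bx)$. The total
variation error is at most $2^{-\gamma n}$. The encoder sends $\tilde Z$ in the
clear. With fresh key bits, it applies a one-time pad to a block of
$\lceil nR+\log n\rceil+m\lceil\log q\rceil$ bits that holds the index of
$y(\bx)$ and the labels in $S(\bx)\setminus\tilde Z$. The number of these
labels is determined by $y(\bx)$ and $\tilde Z$, so $\bx$ can be recovered.

The number of key bits is at most
\[
n\{H(p)+2\gamma+(1-\varepsilon)[H(K)-H(p)]\}+o(n)\le n[H(K)-\gamma],
\]
so Lemma \ref{lm:key} applies. Only the clear part leaks. Since $\sigma$ is
injective on $[M]$ and $T$ is symmetric, \eqref{eq:over} shows that the clear
part can be coupled to equal $\sigma(Z)$ outside an event of probability
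$O(n^{-4})$. By Lemma \ref{lm:pert}, the leakage is at most $J_n(m)+o(1)$,
uniformly in $\sigma$.

\hd{Lower Bound}
Fix a cipher with $\sup_\sigma I(C;\bX)=\Delta$. We construct a selection rule
from it in four steps. None of the error terms depends on the cipher.

Until the last step, $\bU$ has the law $P'$ of $p^n$ conditioned on
$\mathcal U$, and $\sigma$ is a uniform permutation of $[q]$ independent of
$(\bU,\bK)$. Conditioning on the indicator of $\mathcal U$ shows that, under
this law,
\begin{equation}
\Delta':=I(\bU;C|\sigma)\le\Delta/p^n(\mathcal U).\label{eq:dp}
\end{equation}

\emph{1) Definition of the disclosed set.}
Let $W(c|\bx):=\Pr\{\Phi_{\bK}(\bx)=c\}$, and let $Q$ be the average of $P'$
over all permutations of $[M]$. Every orbit in $\mathcal U$ has at most $M^s$
elements, so $Q\ge M^{-s}P'$. Set
\begin{equation}
P_\sigma(c):=\sum_{\bu}P'(\bu)W(c|\sigma(\bu)),\qquad
G(c,\sigma):=\sum_{\bu}Q(\bu)W(c|\sigma(\bu))\ \ge\ M^{-s}P_\sigma(c).
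\label{eq:G}
\end{equation}
For $A\subseteq[M]$, let $\sigma_A$ be the restriction of $\sigma$ to $A$. Let
$F_A(c,\sigma)$ be the average of $G(c,\sigma')$ over all permutations
$\sigma'$ with $\sigma'_A=\sigma_A$. Then $F_\emptyset$ is a probability
distribution on ciphertexts and does not depend on $\sigma$. Each value of
$\sigma_A$ has probability at least $q^{-|A|}$, and so
\begin{equation}
F_A\le q^{|A|}F_\emptyset.\label{eq:FA}
\end{equation}
From now on, $F_A$ and $G$ without arguments are evaluated at $(C,\sigma)$,
where they are almost surely positive. Put $\theta:=1/(2nM)$ and draw
$Z\subseteq[M]$ according to
\begin{equation}
\Pr\{Z=A\,|\,\bU,\bK,\sigma\}=\frac{\theta^{|A|}F_A}{\Xi},\qquad
\Xi:=\sum_{A\subseteq[M]}\theta^{|A|}F_A .\label{eq:gibbs}
\end{equation}
This law depends only on $(C,\sigma)$. Hence
\begin{equation}
I(\bU;Z)\le I(\bU;C,\sigma)=\Delta'.\label{eq:IZ}
\end{equation}

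Let $\omega$ be a permutation of $[M]$, extended by the identity. The symmetry
of $Q$ gives $G(c,\sigma\circ\omega)=G(c,\sigma)$, and hence
$F_A(c,\sigma\circ\omega)=F_{\omega(A)}(c,\sigma)$. The pairs
$(\omega(\bu),\sigma)$ and $(\bu,\sigma\circ\omega)$ produce the same
plaintext, and $\sigma\circ\omega$ is uniform. Therefore
\begin{equation}
\Pr\{Z=\omega(A)|\bU=\omega(\bu)\}=\Pr\{Z=A|\bU=\bu\}.\label{eq:sym}
\end{equation}

\emph{2) The set $Z$ lies in the vocabulary.}
Condition on $\mathcal F:=(\bU,\bK,\sigma_S)$. This fixes $C$ and all $F_A$
with $A\subseteq S$, and leaves $\sigma$ uniform among the extensions of
$\sigma_S$. Let $A\subseteq S$ and $B\subseteq[M]\setminus S$. A possible value
of $\sigma_B$ has probability at most $(q-M)^{-|B|}\le(2/q)^{|B|}$ given
$\mathcal F$. The same value has probability at least $q^{-|B|}$ in the average
that defines $F_A$. Thus $\E[F_{A\cup B}|\mathcal F]\le2^{|B|}F_A$. With
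$\Xi_0:=\sum_{A\subseteq S}\theta^{|A|}F_A$, we obtain
\begin{equation}
\Pr\{Z\not\subseteq S|\mathcal F\}\le\frac{\E[\Xi-\Xi_0|\mathcal F]}{\Xi_0}
\le\sum_{\emptyset\ne B\subseteq[M]}(2\theta)^{|B|}\le e^{1/n}-1\le\frac2n.
\label{eq:sub}
\end{equation}

\emph{3) The set $Z$ omits few symbols.}
Put $t:=\gamma n$. We claim that the following all hold outside an event of
probability $O((1+\Delta')/n)$:
\begin{align}
&Z\subseteq S\quad\text{and}\quad\theta^{|Z|}F_Z\ge2^{-t}\,\Xi,\label{e1}\\
&F_S\ge2^{-t}G,\label{e2}\\
&P_\sigma(C)\ge2^{-t}W(C|\bX),\label{e3}\\
&p_K^n(\bK)\ge2^{-nH(K)-t}\quad\text{and}\quad P'(\bU)\le2^{-nH(p)+t},
\label{e4}\\
&q^{|S|}F_\emptyset\le2^t(2M)^sP'(\bU).\label{e5}
\end{align}
By \eqref{eq:gibbs} and \eqref{eq:sub}, the statement \eqref{e1} fails with
probability at most $2/n+2^{s-t}$, since $S$ has at most $2^s$ subsets. Since
$\E[G|\mathcal F]=F_S$, Markov's inequality shows that \eqref{e2} fails with
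probability at most $2^{-t}$. The information density
$\log[W(C|\bX)/P_\sigma(C)]$ has mean $\Delta'$, and its negative part has mean
at most $(\log e)/e<1$. Hence \eqref{e3} fails with probability at most
$(1+\Delta')/t$. By Chebyshev's inequality, \eqref{e4} fails with probability
$O(1/n)$.

For \eqref{e5}, fix $\bk$ and let $f$ range over the injections
$S(\bu)\to[q]$. We have
\begin{align*}
\E\Bigl[\frac{q^{|S|}F_\emptyset(C)}{P'(\bU)}\Bigm|\bK=\bk\Bigr]
&\MLeq{a}2^s\sum_{\bu\in\mathcal U}\sum_fF_\emptyset\bigl(\Phi_{\bk}(f(\bu))\bigr)
\MLeq{b}(2M)^s\sum_{\bx}F_\emptyset(\Phi_{\bk}(\bx))
\MLeq{c}(2M)^s.
\end{align*}
Step (a) uses $\Pr\{\sigma_{S(\bu)}=f\}\le(2/q)^{|S(\bu)|}$. Step (b) holds
because at most $M^s$ pairs $(\bu,f)$ give the same $\bx$. Step (c) holds
because $\Phi_{\bk}$ is injective. So \eqref{e5} fails with probability at most
$2^{-t}$, and the claim is proved.

When \eqref{e1}--\eqref{e5} hold, we have
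\begin{align*}
q^{|Z|}F_\emptyset
\MGeq{a}2^{-t}\,\Xi
\ge2^{-t}\theta^sF_S
\MGeq{b}2^{-2t}(\theta/M)^sP_\sigma(C)
\MGeq{c}2^{-4t-nH(K)}(\theta/M)^s.
\end{align*}
Step (a) follows from \eqref{eq:FA} and \eqref{e1}. Step (b) follows from
\eqref{eq:G} and \eqref{e2}. Step (c) follows from \eqref{e3}, \eqref{e4}, and
$W(C|\bX)\ge p_K^n(\bK)$. On the other hand, \eqref{e4} and \eqref{e5} give
$q^{|S|}F_\emptyset\le2^{2t-nH(p)}(2M)^s$. Dividing the two bounds, we get
\[
|S\setminus Z|\log q\le n[H(K)-H(p)]+6t+s\log(2M^2/\theta).
\]
The last term is $o(n)$. By the choice of $\gamma$, it follows that
$|S\setminus Z|\le(1+\varepsilon)\mu_n$ for large $n$.

\emph{4) The selection rule.}
Let $Z':=Z$ if $Z\subseteq S$ and $|S\setminus Z|\le(1+\varepsilon)\mu_n$, and
let $Z':=S$ otherwise. Then $\eta:=\Pr\{Z'\ne Z\}=O((1+\Delta')/n)$. The set
$Z'$ takes at most $(M+1)^s$ values, and $h(\eta)\le\eta\log n+O(1/n)$. By
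Lemma \ref{lm:pert} and \eqref{eq:IZ},
\begin{equation}
I(\bU;Z')\le\Delta'+\eta[\log n+s\log(M+1)]+O(1/n)=(1+o(1))\Delta'+o(1).
\label{eq:fin}
\end{equation}

The channel from $\bU$ to $Z'$ inherits the symmetry \eqref{eq:sym}. Every
bijection between subsets of $[M]$ extends to a permutation of $[M]$. Hence
this channel extends, by relabeling, to a symmetric channel on all
$\bu\in\N^n$ with $|S(\bu)|\le s$. On the remaining sequences we output
$S(\bu)$. The result is a selection rule with budget $(1+\varepsilon)\mu_n$.

We finally return to $\bU\sim p^n$. By conditioning on the indicator of
$\mathcal U$, the mutual information of this rule exceeds the bound
\eqref{eq:fin} by at most
$h(p^n(\mathcal U))+\Pr\{\bU\notin\mathcal U\}H(\bU|\bU\notin\mathcal U)$. This
is $o(1)$ by Lemma \ref{lm:pert}. With \eqref{eq:dp}, we conclude that
$J_n((1+\varepsilon)\mu_n)\le(1+o(1))\Delta+o(1)$. \hfill\IEEEQED

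\subsection{Proof of Theorem \ref{th:zipf}}\label{s:zipf}

Condition \eqref{eq:A} holds for any $\rho\in(\alpha,1)$, which we fix. Moreover
$\log q_n$ has order $n^{1-\alpha}$, and $\mu_n/v_n\to\tau$. By Theorem
\ref{th:red} and Property \ref{pp:L}, it suffices to show that
$J_n(\tau v_n)/v_n\to L_\alpha(\tau)$ for every $\tau>0$, and that
$J_n(\tau v_n)\to0$ for every $\tau>1$.

The number of symbols with $\lambda_a>\lambda$ is asymptotic to
$(c_0n/\lambda)^\alpha$, and is $O((n/\lambda)^\alpha)$ uniformly in $\lambda$.
Hence, for every interval $\mathcal I\subseteq(0,\infty)$ and every continuous
$f$ with $|f(\lambda)|=O(\min\{1,\lambda^\rho\})$,
\begin{equation}
\frac1{v_n}\sum_{a:\,\lambda_a\in\mathcal I}f(\lambda_a)\to
\int_{\mathcal I}f\,d\nu.\label{eq:riem}
\end{equation}
We also use that $N_a$ is within total variation distance $\lambda_a^2/n$ of a
Poisson variable with mean $\lambda_a$. We write $Z_a:=1\{a\in Z\}$.

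\hd{Upper Bound}
Take $\pi$ with $b(\pi)<\tau$. Put each symbol $a$ into $Z$ independently with
probability $\pi_{N_a}$. If $|S\setminus Z|>\tau v_n$, replace $Z$ by $S$. This
is a selection rule with budget $\tau v_n$.

Choose $\kappa$ with $\nu((\kappa,\infty))+b(\pi)<\tau$, and let
$A=\{a:\lambda_a\le\kappa\}$. Then $p(A)\to0$, and
$(\nu((\kappa,\infty))+o(1))v_n$ symbols lie outside $A$. For independent
Poisson counts, $|A\cap(S\setminus Z)|$ is a sum of independent indicators
whose mean is at most $(b(\pi)+o(1))v_n$, by \eqref{eq:riem}. By the Chernoff
bound and Lemma \ref{lm:poi}, the replacement has probability
$e^{-\Omega(v_n)}$. By Lemma \ref{lm:pert}, it adds $o(1)$ to the mutual
information.

Before the replacement, the $Z_a$ are conditionally independent given $\bU$, so
$I(\bU;Z)\le\sum_aI(N_a;Z_a)$. Each term is at most
$H(Z_a)=O(\min\{1,\lambda_a^\rho\})$. It equals $I_\pi(\lambda_a)+o(1)$
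uniformly for $\lambda_a$ in a compact interval. By \eqref{eq:riem}, the sum is
$v_n(\int I_\pi\,d\nu+o(1))$. The continuity of $L_\alpha$ now gives
$\limsup_nJ_n(\tau v_n)/v_n\le L_\alpha(\tau)$. For $\tau>1$ we may take
$\pi\equiv0$, for which $b(\pi)=1$ and the sum is zero. Then
$J_n(\tau v_n)\to0$.

\hd{Lower Bound}
Consider any rules with budgets $\tau v_n$, along a subsequence that attains
$\liminf_nI(\bU;Z)/v_n$. Let $\mathsf D$ be the multiset of nonzero counts.
Given the counts, $\bU$ is uniform over all arrangements. The symmetry of the
rule therefore gives
\[
\Pr\{Z_a=1\,|\,N_1,N_2,\dots\}=g_{N_a}(\mathsf D)
\]
for functions $g_j$ with values in $[0,1]$ that do not depend on $a$, with
$g_0=0$. Passing to a further subsequence, we assume that
$\E g_j(\mathsf D)\to\pi_j$ for every $j$.

Fix $\kappa>1$, and let $A=\{a:1/\kappa\le\lambda_a\le\kappa\}$, so that
$|A|=O(v_n)$ and $p(A)\to0$. We claim that, for every bounded
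$\varphi(\lambda,j,z)$ continuous in $\lambda$,
\begin{equation}
\frac1{v_n}\sum_{a\in A}\E\varphi(\lambda_a,N_a,Z_a)\to
\int_{1/\kappa}^{\kappa}\E_\lambda\bigl[\pi_N\varphi(\lambda,N,1)
+(1-\pi_N)\varphi(\lambda,N,0)\bigr]d\nu.\label{eq:lim}
\end{equation}
To see this, let
$Y_{j,z}:=v_n^{-1}\sum_{a\in A}\varphi(\lambda_a,j,z)1\{N_a=j\}$. For
independent Poisson counts, its variance is $O(1/v_n)$. By Lemma \ref{lm:poi}
and \eqref{eq:riem}, under the true law it converges in $L^1$ to the constant
$\int_{1/\kappa}^\kappa\varphi(\lambda,j,z)e^{-\lambda}(\lambda^j/j!)\,d\nu$.
The count $j$ contributes
$\E[g_j(\mathsf D)Y_{j,1}+(1-g_j(\mathsf D))Y_{j,0}]$ to the left side of
\eqref{eq:lim}, and this converges to the corresponding term on the right. By
Markov's inequality, the counts above $j_0$ contribute $O(1/j_0)$ uniformly in
$n$. This proves \eqref{eq:lim}.

Taking $\varphi=1\{j\ge1,z=0\}$ and letting $\kappa\to\infty$, we find that
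$b(\pi)\le\tau$.

Next fix $\zeta\in(0,1)$, and let $w$ be the binary-output channel with
$w(1|j)=(1-\zeta)\pi_j+\zeta/2$. Let $w_a$ be its output law for the input
$N_a$, and let $\bar w_\lambda$ be its output law for a Poisson input of mean
$\lambda$. For large $n$,
\begin{align*}
I(\bU;Z)&\ge H\bigl((N_a)_{a\in A}\bigr)-\sum_{a\in A}H(N_a|Z_a)
\MGeq{a}\sum_{a\in A}I(N_a;Z_a)-1\\
&\MGeq{b}\sum_{a\in A}\E\log\frac{w(Z_a|N_a)}{w_a(Z_a)}-1
\MGeq{c}\sum_{a\in A}\E\log\frac{w(Z_a|N_a)}{\bar w_{\lambda_a}(Z_a)}-o(v_n).
\end{align*}
Step (a) holds because $\sum_{a\in A}H(N_a)-H((N_a)_{a\in A})$ is at most the
divergence from any product law, and Lemma \ref{lm:poi} bounds the divergence
from the Poisson law by $1$. Step (b) is the nonnegativity of the divergence
between the true posterior of $N_a$ and its posterior under $w$. Step (c) holds
because $w_a-\bar w_{\lambda_a}\to0$ uniformly on $A$, and both laws are
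bounded below by $\zeta/2$.

Apply \eqref{eq:lim} with $\varphi=\log[w(z|j)/\bar w_\lambda(z)]$. The
integrand on the right is at least $I_\pi(\lambda)+\log(1-\zeta)$, because $w$
dominates $1-\zeta$ times the channel $\pi$, and cross entropy dominates
entropy. Letting $\zeta\to0$ and then $\kappa\to\infty$, we obtain
$\liminf_nI(\bU;Z)/v_n\ge\int I_\pi\,d\nu\ge L_\alpha(\tau)$. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{th:geo}}\label{s:geo}

For small $\varepsilon$ and large $n$, both numbers $(1\pm\varepsilon)\mu_n$
have integer part $m$. By Theorem \ref{th:red}, it suffices to prove
\eqref{eq:geo} with $J_n(m)$ in place of $\Delta_n^*$. Set
$r:=\lfloor\log n\rfloor$, so that $2^{r-a}\le\lambda_a<2^{r-a+1}$.

\hd{Lower Bound}
Call a set $z$ consistent with $S$ if $z\subseteq S$ and
$|S\setminus z|\le m$. The output of a selection rule is always consistent. By
data processing for the divergence,
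\[
I(\bU;Z)\ge-\log\sup_z\Pr\{z\text{ is consistent}\}
\ge\inf_z\Pr\{z\text{ is not consistent}\}.
\]
If $z$ contains some $a>r$, it is inconsistent with probability at least
$\Pr\{a\notin S\}\ge(1-1/n)^n\ge1/4$. If $z\subseteq[r]$, it is inconsistent
whenever all of $r+1,\dots,r+m+1$ occur. By inclusion and exclusion, this event
has probability
\[
\prod_{i=1}^{m+1}\bigl(1-e^{-\lambda_{r+i}}\bigr)+o(1)\ge
\prod_{i=1}^{m+1}2^{-i-1}+o(1)=2^{-(m+1)(m+4)/2}+o(1).
\]
Since $2^{-(m+1)(m+4)/2}\le1/4$, the first bound in \eqref{eq:geo} follows.

\hd{Upper Bound}
Let $m$ be large, let $d:=\lceil3\log m\rceil$, and let $n$ be so large that
$r>d$. All estimates below are uniform in such $n$. Set
$Z_0:=\{a:N_a>\frac34\lambda_{r-d}\}$. The rule outputs $Z=Z_0$ if
$|S\setminus Z_0|\le m$, and $Z=S$ otherwise. We show that $Z$ is almost always
the fixed set $[r-d]$.

For $a\le r-d$, the Chernoff bound gives
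$\Pr\{a\notin Z_0\}\le e^{-\lambda_a/32}$. Both $N_{r-d+1}$ and
$\sum_{a>r-d+1}N_a$ are binomial with mean $\lambda_{r-d}/2$. Each of them
exceeds $\frac34\lambda_{r-d}$ with probability at most
$e^{-\lambda_{r-d}/24}$. Since $\lambda_{r-d}\ge m^3$, we get
$\Pr\{Z_0\ne[r-d]\}\le e^{-\Omega(m^3)}$. Further, for every $j\ge1$,
\[
\Pr\{|S\setminus[r]|\ge j\}\le\sum_{1\le i_1<\dots<i_j}\ \prod_{l=1}^j2^{1-i_l}
=\frac{2^{-j(j-1)/2}}{\prod_{l=1}^j(1-2^{-l})}\le4\cdot2^{-j(j-1)/2}.
\]
Taking $j=m-d+1$, we obtain
$\eta:=\Pr\{Z\ne[r-d]\}\le2^{-(1-o(1))m^2/2}$ as $m\to\infty$.

Let $\eta_a$ be the probability that $a$ lies in exactly one of $Z$ and
$[r-d]$. Then $\eta_a\le\min\{\eta,2^{d+5-|a-r|}\}$. For $a>r$ this follows
from $\eta_a\le\lambda_a$. For $a\le r-d$ it follows from $Z\supseteq Z_0$ and
$e^{-x}\le1/x$. For the remaining $a$, the second bound exceeds one. We split
the sum below at $|a-r|=m^2$ and use $h(x)\le2\sqrt x$ on the outer part:
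\[
I(\bU;Z)\le\sum_ah(\eta_a)\le(2m^2+1)h(\eta)+O\bigl(2^{(d-m^2)/2}\bigr)
\le2^{-(1-o(1))m^2/2}.
\]
This proves \eqref{eq:geo}.

Both bounds in \eqref{eq:geo} cross the level $\delta$ at
$m=(1+o(1))\sqrt{2\log(1/\delta)}$. Apply them to keys of entropy
$2+\beta(m+\frac12)$, and recall that the lower bound extends to all keys of
smaller entropy. This gives the formula for $H_{\inf}(\delta)$. \hfill\IEEEQED

\section{Conclusions}

The universality established in \cite{OS} depends on the alphabet being small.
On an infinite alphabet, ignorance of the labeling costs the entropy of the
vocabulary, up to $o(1)$, and no memoryless key on a finite alphabet removes
this cost. On large finite alphabets, additional key entropy reduces the
leakage. We found the threshold and the first-order leakage for Zipf shapes,
and a geometric shape for which the threshold depends on the permitted leakage.

We have not determined the joint tradeoff with the ciphertext length. At the
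Zipf threshold $\tau=1$, our results give only $\Delta_n^*=o(v_n)$. Sources
with memory also remain open.

\appendix

\subsection{Proofs of Lemmas \ref{lm:key}--\ref{lm:poi}}\label{ap:lem}

\textit{Proof of Lemma \ref{lm:key}:}
Let $l\le nR'$ be the number of key bits required. Number the type class
$\mathcal T$ of $\bK$ from $0$ to $|\mathcal T|-1$, and use the number of $\bK$
modulo $2^l$ as the key. Call $\bK$ good if its number is below
$2^l\lfloor|\mathcal T|/2^l\rfloor$. Given that $\bK$ is good, the $l$ bits are
exactly uniform. For $R'<R''<H(K)$, we have $|\mathcal T|\ge2^{nR''}$ outside
an event of exponentially small probability. Hence the probability $\eta$ that
$\bK$ is not good is exponentially small. Goodness is independent of $\bX$, so
conditioning on it cannot decrease $I(C;\bX)$. The leakage therefore increases
by at most $\eta nH(p)$. \hfill\IEEEQED

\textit{Proof of Lemma \ref{lm:pert}:}
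By the chain rule,
$I(\bU;Z')\le I(\bU;Z)+H(1_{\mathcal E})+I(\bU;Z'|Z,1_{\mathcal E})$. In the
last term the complement of $\mathcal E$ contributes zero, and $\mathcal E$
contributes at most $\eta\min\{H(Z'|\mathcal E),H(\bU|\mathcal E)\}$. For the
second assertion, $\eta H(\bU|\mathcal E)\le\E[-1_{\mathcal E}\log p^n(\bU)]$,
which is $O(n\sqrt\eta)$ by the Cauchy--Schwarz inequality. \hfill\IEEEQED

\textit{Proof of Lemma \ref{lm:poi}:}
Write $\mathrm{Po}_\lambda$ for the Poisson mass function. The counts are
distributed as independent Poisson variables with means $\lambda_a$,
conditioned on their sum being $n$. The ratio of the two laws at
$(j_a)_{a\in A}$ is therefore
\[
\mathrm{Po}_{n(1-p(A))}\Bigl(n-\sum_{a\in A}j_a\Bigr)\Big/\mathrm{Po}_n(n).
\]
By Stirling's formula,
$\max_j\mathrm{Po}_\lambda(j)\sim(2\pi\lambda)^{-1/2}$ as $\lambda\to\infty$,
and $\mathrm{Po}_n$ has its maximum at $n$. The ratio is thus at most
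$(1+o(1))(1-\varepsilon)^{-1/2}$, which is below $(1-\varepsilon)^{-1}$ for
large $n$. \hfill\IEEEQED

\subsection{Proof of Proposition \ref{pr:voc}}\label{ap:voc}

The quantity $\Lambda_n(p)$ is the sum of the entropies of the indicators
$1\{a\in S\}$. Subadditivity gives $H(S)\le\Lambda_n(p)$.

Fix $\varepsilon\in(0,1/2]$ and a set $A$ with finite complement and
$p(A)\le\varepsilon$. For finitely many indicators indexed by $A$, the sum of
their entropies exceeds their joint entropy by at most the divergence of their
law from any product law. By Lemma \ref{lm:poi}, this excess is at most
$-\log(1-\varepsilon)$ for large $n$. Exhausting $A$, we obtain
\[
H(S)\ge\sum_{a\in A}h\bigl((1-p(a))^n\bigr)+\log(1-\varepsilon).
\]
The finitely many terms with $a\notin A$ tend to zero. Since $\varepsilon$ is
arbitrary, $H(S)\ge\Lambda_n(p)-o(1)$.

Finally, for $n=\lceil(\ln2)/p(a)\rceil$, the term of $\Lambda_n(p)$ with index
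$a$ tends to $h(1/2)=1$ as $a\to\infty$. \hfill\IEEEQED

\subsection{Proof of Property \ref{pp:L}}\label{ap:L}

Fix $\rho\in(\alpha,1)$. Since $\E_\lambda[\pi_N]\le\lambda$, the integrands of
$\int I_\pi\,d\nu$ and $b(\pi)$ are $O(\min\{1,\lambda^\rho\})$ uniformly in
$\pi$. This bound is $\nu$-integrable. Both functionals are therefore finite
and continuous on the set of sequences $\pi$, which is compact in the product
topology. Hence the minimum is attained.

The quantity $I_\pi(\lambda)$ is the mutual information of the channel $\pi$
with a Poisson input. It is thus convex in $\pi$, while $b$ is affine. So
$L_\alpha$ is convex, and hence continuous on $(0,\infty)$.

A Poisson law has full support, so $I_\pi(\lambda)=0$ if and only if $\pi$ is
constant, that is, $\pi\equiv\pi_0=0$. For this sequence,
$b(\pi)=\int(1-e^{-\lambda})\,d\nu=1$. Therefore $L_\alpha(\tau)=0$ if and only
if $\tau\ge1$. \hfill\IEEEQED

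\end{document}
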